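\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\dv}{\mathfrak{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\title{Which storage fees give unique optimal transport?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the fees for which the semi-discrete optimal transport problem with storage fees has a unique solution for every absolutely continuous source. On a connected domain, and for an arbitrary lower semicontinuous fee, this happens if and only if strong duality holds for every source. For the quadratic cost on $\R^n$, the condition is that an explicit envelope of the fee be convex. It forces the fee itself to be convex exactly when the target points are in convex position. We also prove a stable version, for a class of costs that includes the quadratic cost on convex domains: if two minimizers for a common source never differ by more than $\eps$ at any of the $N$ target points, then the duality gap is $O(N^2\eps)$. This order is attained.
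\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Optimal transport with storage fees}
Let $X\subset\R^n$ be compact, let $Y=\{y_j\}_{j=1}^N\subset\R^n$, and let $c:X\times Y\to\R$ be a cost function. To a vector $\lambda$ in the probability simplex $\Lambda\subset\R^N$ we associate the measure $\nu_\lambda=\sum_j\lambda^j\delta_{y_j}$. The cost of transporting a probability measure $\mu$ on $X$, the \emph{source}, to $\nu_\lambda$ is
\[
\C(\mu,\lambda):=\min_{\gamma\in\Pi(\mu,\nu_\lambda)}\int_{X\times Y}c\,d\gamma,
\]
where $\Pi(\mu,\nu_\lambda)$ is the set of couplings. In the problem studied by Bansil and Kitagawa \cite{BK19}, the vector $\lambda$ is also an unknown, and choosing it costs a \emph{storage fee} $F(\lambda)$. The \emph{primal problem} is
\begin{equation}\label{eq:primal}
\m_F(\mu):=\min_{\lambda\in\Lambda}\bigl(\C(\mu,\lambda)+F(\lambda)\bigr),
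\end{equation}
and, with $F^*$ the Legendre transform of $F$, the \emph{dual problem} is
\begin{equation}\label{eq:dual}
\dv_F(\mu):=\sup_{\psi\in\R^N}\Bigl(\int_X\min_j\bigl(c(x,y_j)+\psi^j\bigr)\,d\mu-F^*(\psi)\Bigr).
\end{equation}
Lower semicontinuity of $F$ is enough for \eqref{eq:primal} to have a minimizer. Convexity of $F$ gives two more conclusions: the values $\m_F(\mu)$ and $\dv_F(\mu)$ agree, and the minimizer is unique when $\mu$ is absolutely continuous and $c$ is twisted.

We ask for the converse. \emph{Which fees give a unique minimizer for every absolutely continuous source?} Since $\C(\mu,\cdot)$ is strictly convex for such sources, it can compensate for some concavity of $F$, and there are in fact nonconvex fees with this property. We show that, when $X$ is connected, these fees are exactly the ones for which $\m_F\equiv\dv_F$. Thus uniqueness, a purely qualitative property, forces the problem to coincide with its convex relaxation. This is a feature of the semi-discrete setting, and it fails when $Y$ is an interval.

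In economic terms, $\mu$ describes where goods are produced, the $y_j$ are warehouses, and $F$ is a tariff, which may include volume discounts or fixed charges. Strong duality means that the best allocation can be supported by posting a price $\psi^j$ per unit at each warehouse. Our result says that if posted prices fail for even one pattern of production, then for some other pattern there are two different best allocations. We also show, to the sharp order, how different they must be.

\subsection{Previous results}
For fees that are sums over the warehouses, the problem goes back to Crippa, Jimenez, and Pratelli \cite{CJP09}. Duality and uniqueness for general convex fees are \cite[Theorem 3.3 and Corollary 4.5]{BK19}, and algorithms for classes of convex fees are developed in \cite{BK21,Ban20}. For the quadratic cost, \eqref{eq:primal} is a proximal step in Wasserstein space. Uniqueness of such steps, and of Wasserstein projections, is usually derived from convexity along linear interpolations, as in \cite{KR21}, or along generalized geodesics, as in \cite{AGS08,DFN26}; see also the discussion in \cite{MW26}. These are all sufficient conditions. We know of no earlier necessary and sufficient condition.

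The model for our question is the theorem of Bunt and Motzkin \cite{Bun34,Mot35}: a closed subset of Euclidean space with unique nearest points is convex. It has been extended to Bregman distances \cite{BWYY09} and to proximal maps \cite{Wan10}. Ricceri \cite{Ric17} proves the related principle that a strict minimax inequality produces two global minima for some value of a parameter. In the first group of results, varying the data amounts to adding an arbitrary linear function to a fixed objective, and Ricceri needs quasi-concavity in the parameter. Here the objective is \emph{convex} in $\mu$, and even for the quadratic cost, translations of the source supply at most $n$ of the $N-1$ independent linear perturbations.

We do borrow ideas from this literature. Proposition \ref{prop:sun} is an analogue of the fact that compact sets with unique nearest points are ``suns,'' and fixed point arguments are classical in that subject; see \cite{Vla73}. For metric projections, the relation between continuous selections and uniqueness is studied in \cite{KKV00}. The hypothesis on the cost in Section \ref{sec:stability} comes from the work of Figalli, Kim, and McCann \cite{FKM11} on screening.

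\subsection{Outline}
Section \ref{sec:prelim} collects the facts about \eqref{eq:primal} and \eqref{eq:dual} that hold without convexity. Section \ref{sec:char} contains our first main result, Theorem \ref{thm:main}, which characterizes the fees with unique minimizers for a general cost. The second main result is Theorem \ref{thm:stable} in Section \ref{sec:stability}. It bounds the duality gap by the largest discrepancy between two minimizers, and Proposition \ref{prop:sharp} shows that the bound is sharp up to a universal constant. In Section \ref{sec:quadratic} we make the characterization explicit for the quadratic cost (Theorem \ref{thm:quadratic}), and show that connectedness of $X$ and finiteness of $Y$ cannot be dropped.

\subsection{Notation and conventions}
Throughout, $N\ge2$, the $y_j$ are distinct, and $X$ is nonempty, compact, connected, and equal to the closure of its interior. The functions $c_j:=c(\cdot,y_j)$ are continuous, and
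\begin{equation}\label{eq:null}
\{x\in X\mid c_i(x)-c_j(x)=a\}\text{ is Lebesgue null for all }i\ne j,\ a\in\R.
\end{equation}
This follows from the twist condition of \cite{BK19}. The \emph{quadratic cost} is $\frac12|x-y|^2$.

A \emph{fee} is a proper, lower semicontinuous function $F:\R^N\to\R\cup\{+\infty\}$ that equals $+\infty$ outside $\Lambda$. No convexity is assumed. Its closed convex envelope $F^{**}$ is again a fee. We write $\M_F(\mu)$ for the set of minimizers in \eqref{eq:primal}. Components of vectors are superscripts, $e_1,\dots,e_N$ is the standard basis, and $\one=\sum_je_j$.

The space $\Prob(X)$ of sources carries the weak topology, and convexity on it always refers to the segments $(1-t)\mu_0+t\mu_1$. A source is \emph{regular} if its density is the restriction to $X$ of a function in $C^\infty(\R^n)$ that is positive on $X$.

\section{Minimizers and their prices}\label{sec:prelim}

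\subsection{Cells and compatible sources}
We first set up the usual description of optimal plans by Laguerre cells. We need it for sources with atoms as well.

\begin{defin}
For $\psi\in\R^N$, the \emph{closed} and \emph{open cells} are
\begin{align*}
L_j(\psi)&:=\{x\in X\mid c_j(x)+\psi^j\le c_k(x)+\psi^k\text{ for all }k\},\\
O_j(\psi)&:=\{x\in X\mid c_j(x)+\psi^j< c_k(x)+\psi^k\text{ for all }k\ne j\}.
\end{align*}
We let $\Psi$ be the set of $\psi$ for which every $L_j(\psi)$ is nonempty, and $\Psi_0:=\Psi\cap\one^\perp$. For a finite signed measure $\mu$ on $X$ we put
\[
\K(\mu,\psi):=\int_X\min_j(c_j+\psi^j)\,d\mu .
\]
\end{defin}

The sets $O_j(\psi)$ are disjoint and relatively open in $X$. By \eqref{eq:null} their union has full measure, so it is dense in $X$. The set $\Psi$ is closed. Testing at points of $L_i(\psi)$ and $L_j(\psi)$ gives
\begin{equation}\label{eq:range}
\min_X(c_j-c_i)\le\psi^i-\psi^j\le\max_X(c_j-c_i)\qquad\text{for }\psi\in\Psi,
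\end{equation}
so $\Psi_0$ is compact.

Recall the transforms $\psi^{c^*}:=\max_j(-c_j-\psi^j)$ and $(\varphi^c)^j:=\max_X(-c_j-\varphi)$. For any $\psi$, the vector $\psi^{c^*c}$ lies in $\Psi$, is componentwise at most $\psi$, and has the same $c^*$-transform as $\psi$. It equals $\psi$ when $\psi\in\Psi$. Hence Kantorovich duality \cite[Theorem 1.3]{Vil03} reads
\begin{equation}\label{eq:kant}
\C(\mu,\lambda)=\sup_{\psi\in\R^N}\bigl(\K(\mu,\psi)-\inner\psi\lambda\bigr)=\max_{\psi\in\Psi_0}\bigl(\K(\mu,\psi)-\inner\psi\lambda\bigr).
\end{equation}

\begin{defin}
Let $\psi\in\R^N$ and $\lambda\in\Lambda$. A source $\mu$ is \emph{compatible} with $(\psi,\lambda)$ if $\mu=\sum_j\mu_j$, where $\mu_j\ge0$ has mass $\lambda^j$ and is concentrated on $L_j(\psi)$.
\end{defin}

A plan in $\Pi(\mu,\nu_\lambda)$ is the same as a decomposition $\mu=\sum_j\mu_j$ with masses $\lambda^j$. Its cost exceeds $\K(\mu,\psi)-\inner\psi\lambda$ by $\sum_j\int(c_j+\psi^j-\min_k(c_k+\psi^k))\,d\mu_j$. Therefore
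\begin{equation}\label{eq:compat}
\mu\text{ is compatible with }(\psi,\lambda)\iff\C(\mu,\lambda)=\K(\mu,\psi)-\inner\psi\lambda .
\end{equation}
If $\mu$ is absolutely continuous, compatibility means that $\lambda^j=\mu(O_j(\psi))$ for all $j$, and then $\mu_j$ must be the restriction of $\mu$ to $O_j(\psi)$. For such $\mu$, each $\lambda$ thus has exactly one optimal plan, and it is given by a map. Uniqueness of the minimizing pair $(\gamma,\lambda)$ is then the same as $\M_F(\mu)$ being a singleton.

\begin{rmk}\label{rmk:smooth}
For $\eta>0$ and $x\in X$, let $R_\eta\delta_x$ be the probability measure on $X$ with density proportional to $e^{-|\cdot-x|^2/\eta}$, and let $R_\eta\mu:=\int R_\eta\delta_x\,d\mu(x)$. Then $R_\eta$ is continuous on $\Prob(X)$ and its values are regular. For each $s>0$, the volume of $\{z\in X\mid|z-x|<s\}$ has a positive lower bound over $x\in X$, so $R_\eta\delta_x\to\delta_x$ uniformly in $x$ as $\eta\to0$. It follows that $R_\eta\mu_\eta\to\mu$ whenever $\mu_\eta\to\mu$. In particular, regular sources are dense.
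\end{rmk}

\begin{lem}\label{lem:cont}
The functions $\C$, $\m_F$, and $\dv_F$ are continuous. The supremum in \eqref{eq:dual} is attained, $\dv_F$ is convex, and $\dv_F\le\m_F$. The map $\M_F$ has nonempty values and closed graph.
\end{lem}

\begin{proof}
The function $F^*$ is finite and nondecreasing in each variable, and $F^*(\psi+a\one)=F^*(\psi)+a$. So the supremum in \eqref{eq:dual}, like the one in \eqref{eq:kant}, may be taken over the compact set $\Psi_0$. Since $\K$ is continuous on $\Prob(X)\times\Psi_0$ and affine in $\mu$, this gives continuity of $\C$ and $\dv_F$, attainment, and convexity. The inequality $\dv_F\le\m_F$ follows from \eqref{eq:kant} and $F(\lambda)+F^*(\psi)\ge\inner\psi\lambda$. The remaining claims hold because $\C$ is continuous on the compact space $\Prob(X)\times\Lambda$ and $F$ is lower semicontinuous.
\end{proof}

The next lemma is a version of the known uniqueness of Kantorovich potentials on a connected support (see \cite{SHM22}). We prove it because we allow merely continuous costs and vanishing weights.

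\begin{lem}\label{lem:price}
For regular $\mu$ and $\lambda\in\Lambda$, there is exactly one $\psi=\psi(\mu,\lambda)\in\Psi_0$ such that $\mu$ is compatible with $(\psi,\lambda)$. It depends continuously on $(\mu,\lambda)$. If $\mu$, $\mu'$ are regular and $\lambda\in\M_F(\mu)$, then
\begin{equation}\label{eq:env}
\m_F(\mu')-\m_F(\mu)\le\K\bigl(\mu'-\mu,\psi(\mu',\lambda)\bigr).
\end{equation}
\end{lem}

\begin{proof}
Existence follows from \eqref{eq:kant} and \eqref{eq:compat}. Suppose $\psi\ne\hat\psi$ both qualify, and let $I\subsetneq\{1,\dots,N\}$ be the set of indices at which $\hat\psi-\psi$ is smallest. Then
\[
A:=\bigcup_{j\in I}L_j(\psi)\ \subset\ U:=X\setminus\bigcup_{k\notin I}L_k(\hat\psi).
\]
The two compatibility conditions give $\mu(U)\le\sum_{j\in I}\lambda^j\le\mu(A)$. The relatively open set $U\setminus A$ is thus $\mu$-null, hence empty. So $A=U$ is open and closed in $X$, and it is neither empty nor all of $X$ because $\psi,\hat\psi\in\Psi$. This contradicts connectedness.

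By \eqref{eq:compat} the map $\psi(\cdot,\cdot)$ has closed graph. It takes values in a compact set, so it is continuous. Finally, the left side of \eqref{eq:env} is at most $\C(\mu',\lambda)-\C(\mu,\lambda)$, and we apply \eqref{eq:compat} to the first term and \eqref{eq:kant} to the second.
\end{proof}

\subsection{The duality gap}
For $\psi\in\R^N$ define the nonempty compact set
\[
S_F(\psi):=\{\lambda\in\Lambda\mid F(\lambda)-\inner\psi\lambda=-F^*(\psi)\}
\]
of global minimizers of $F-\inner\psi\cdot$.

\begin{lem}\label{lem:gap}
Let $\mu$ be absolutely continuous, $\psi\in\R^N$, and $\lambda^j:=\mu(O_j(\psi))$.
\begin{enumerate}[(a)]
\item The vector $\psi$ is a maximizer in \eqref{eq:dual} if and only if $\lambda\in\conv S_F(\psi)$.
\item If $\psi$ is a maximizer, then $\m_F(\mu)=\dv_F(\mu)$ if and only if $\lambda\in S_F(\psi)$. In that case $\M_F(\mu)=\{\lambda\}$.
\end{enumerate}
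\end{lem}

\begin{proof}
By dominated convergence, the concave function $\K(\mu,\cdot)$ is differentiable at $\psi$ with gradient $\lambda$. Near $\psi$, the function $F^*$ is the maximum of an upper semicontinuous family of affine functions, indexed by a compact sublevel set of $F$. The subdifferential of such a maximum is the convex hull of the active slopes \cite[Theorem D.4.4.2]{HL01}. Thus $\partial F^*(\psi)=\conv S_F(\psi)$, which gives (a).

If $\psi$ is a maximizer and $\xi\in\Lambda$, then
\[
\C(\mu,\xi)+F(\xi)-\dv_F(\mu)=\bigl[\C(\mu,\xi)-\K(\mu,\psi)+\inner\psi\xi\bigr]+\bigl[F(\xi)+F^*(\psi)-\inner\psi\xi\bigr].
\]
Both brackets are nonnegative. The first vanishes exactly when $\xi=\lambda$, and the second exactly when $\xi\in S_F(\psi)$. This gives (b).
\end{proof}

\section{Relationships between uniqueness and duality}\label{sec:char}
In this section we show that uniqueness implies strong duality. The first step is that mass can be moved freely inside the optimal cells without changing the minimizer. Moving it onto the cell boundaries makes the transport cost flat, and this exposes any concavity of the fee.

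\subsection{Redistribution of the source}

\begin{prop}\label{prop:sun}
Suppose every regular source has a unique minimizer. Let $\mu$ be regular, $\M_F(\mu)=\{\lambda\}$, and $\psi=\psi(\mu,\lambda)$. If $\rho=\sum_j\rho_j$, where $\rho_j\ge0$ has mass $\lambda^j$ and is concentrated on $\overline{O_j(\psi)}$, then $\lambda\in\M_F(\rho)$.
\end{prop}

\begin{proof}
Write $O_j=O_j(\psi)$. Assume first that $\rho$ is regular, so that $\rho(O_j)=\lambda^j=\mu(O_j)$, and that $\rho-\mu$ is concentrated on a compact set $E\subset\bigcup_jO_j$. Each $E\cap O_j=E\cap L_j(\psi)$ is compact. Hence there is a neighborhood $W$ of $\psi$ such that $E\cap O_j\subset O_j(\hat\psi)$ for all $j$ and all $\hat\psi\in W$. For $\hat\psi\in W$ it follows that
\begin{equation}\label{eq:frozen}
(\rho-\mu)(O_j(\hat\psi))=0\text{ for all }j,\qquad \K(\rho-\mu,\hat\psi)=a:=\sum_j\int_{O_j}c_j\,d(\rho-\mu).
\end{equation}

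For $t\in[0,1]$ let $\mu_t=(1-t)\mu+t\rho$, let $\lambda_t$ be its unique minimizer, and let $\psi_t=\psi(\mu_t,\lambda_t)$. By Lemmas \ref{lem:cont} and \ref{lem:price}, $\lambda_t$ and $\psi_t$ are continuous in $t$. Suppose $\psi_t\in W$. By \eqref{eq:frozen}, both $\mu$ and $\mu_t$ are compatible with $(\psi_t,\lambda_t)$, and both are compatible with $(\psi,\lambda)$. Then \eqref{eq:compat} and \eqref{eq:frozen} give
\[
\C(\mu_t,\lambda_t)=\C(\mu,\lambda_t)+ta,\qquad\C(\mu_t,\lambda)=\C(\mu,\lambda)+ta.
\]
Since $\lambda_t$ is at least as good as $\lambda$ for the source $\mu_t$, the same is true for the source $\mu$. Uniqueness gives $\lambda_t=\lambda$, and Lemma \ref{lem:price} then gives $\psi_t=\psi$. Thus the closed set $\{t\mid\psi_t=\psi\}$ is also open in $[0,1]$. It contains $0$, hence $1$, and $\lambda_1=\lambda$.

Now let $\rho$ be general. The set $Z=X\setminus\bigcup_jO_j$ is compact and null. Choose $\chi_k\in C_c^\infty(\R^n\setminus Z)$ with $0\le\chi_k<1$ and $\chi_k\to1$ pointwise off $Z$. The set $O_j\cap\operatorname{int}X$ is open in $\R^n$ and dense in $\overline{O_j}$. So whenever $\lambda^j>0$, there are probability measures $\rho_{j,k}\to\rho_j/\lambda^j$ with densities in $C_c^\infty(O_j\cap\operatorname{int}X)$. The sources
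\[
(1-\chi_k)\mu+\sum_{j:\,\lambda^j>0}\Bigl(\int_{O_j}\chi_k\,d\mu\Bigr)\rho_{j,k}
\]
are of the kind already treated, and they converge to $\rho$. Since $\M_F$ has closed graph, $\lambda\in\M_F(\rho)$.
\end{proof}

\begin{prop}\label{prop:local}
Under the hypotheses of Proposition \ref{prop:sun}, $\lambda$ is a local minimizer of $F-\inner\psi\cdot$.
\end{prop}

\begin{proof}
Let $J=\{j\mid O_j\ne\emptyset\}=\{j\mid\lambda^j>0\}$, and choose $x_j\in O_j$ for $j\in J$. For $i\in J$ and $k\ne i$, draw an arrow $i\to k$ if $\overline{O_i}\cap L_k(\psi)$ is nonempty, and choose a point $x_{ik}$ in this set. The closed sets $\overline{O_i}$, $i\in J$, cover the connected set $X$, so their intersection graph is connected. Also, each $L_k(\psi)$ is nonempty and so meets one of them. Therefore every index can be reached along arrows from every $i\in J$.

Let $\xi\in\Lambda$ satisfy $\|\xi-\lambda\|_1\le\min_{j\in J}\lambda^j$. The negative components of $\xi-\lambda$ have indices in $J$. Hence $\xi-\lambda$ is a nonnegative combination of vectors $e_k-e_i$ with $i\in J$, of total weight $\frac12\|\xi-\lambda\|_1$. Routing each term along a path without repeated vertices, we obtain numbers $f_{ik}\ge0$ on the arrows with
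\[
\xi-\lambda=\sum_{i\to k}f_{ik}(e_k-e_i),\qquad\sum_kf_{ik}\le\lambda^i\quad(i\in J).
\]
Define
\[
\rho=\sum_{i\in J}\rho_i,\qquad\rho_i=\sum_kf_{ik}\delta_{x_{ik}}+\Bigl(\lambda^i-\sum_kf_{ik}\Bigr)\delta_{x_i}.
\]
By Proposition \ref{prop:sun}, $\lambda\in\M_F(\rho)$. The source $\rho$ is compatible with $(\psi,\lambda)$. Assigning each term $f_{ik}\delta_{x_{ik}}$ to $k$ instead of $i$ shows that it is also compatible with $(\psi,\xi)$. By \eqref{eq:compat}, the inequality $\C(\rho,\lambda)+F(\lambda)\le\C(\rho,\xi)+F(\xi)$ becomes $F(\lambda)-\inner\psi\lambda\le F(\xi)-\inner\psi\xi$.
\end{proof}

\subsection{Strong duality from uniqueness}
Proposition \ref{prop:local} only concerns vectors that occur as minimizers, and these need not form a convex set. We therefore pass from local to global information in the space of sources, using an elementary lemma.

\begin{lem}\label{lem:support}
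Let $g:[0,1]\to\R$ be continuous. Suppose that for each $t\in(0,1)$, some affine function equals $g$ at $t$ and is at most $g$ near $t$. Then $g$ is convex.
\end{lem}

\begin{proof}
Otherwise, after subtracting an affine function, $g$ vanishes at the ends of some subinterval and has a positive maximum over it. At the largest maximum point, the supporting function must be constant. Then $g$ is constant near that point, a contradiction.
\end{proof}

\begin{prop}\label{prop:convex}
If every regular source has a unique minimizer, then $\m_F$ is convex on $\Prob(X)$.
\end{prop}

\begin{proof}
Let $\mu_t$, $t\in[0,1]$, be a segment of regular sources with minimizers $\lambda_t$, and let $\psi_t=\psi(\mu_t,\lambda_t)$. Fix $t$. Since $\lambda_s\to\lambda_t$ as $s\to t$, \eqref{eq:kant} and Proposition \ref{prop:local} give, for $s$ near $t$,
\begin{align*}
\m_F(\mu_s)&\ge\K(\mu_s,\psi_t)+F(\lambda_s)-\inner{\psi_t}{\lambda_s}\\
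&\ge\K(\mu_s,\psi_t)+F(\lambda_t)-\inner{\psi_t}{\lambda_t}.
\end{align*}
The last expression is affine in $s$ and equals $\m_F(\mu_t)$ at $s=t$. By Lemma \ref{lem:support}, $\m_F$ is convex on regular sources. By density and continuity it is convex on $\Prob(X)$.
\end{proof}

\begin{prop}\label{prop:duality}
If $\m_F$ is convex, then $\m_F\equiv\dv_F$.
\end{prop}

\begin{proof}
Let $\mu$ be regular, $\lambda\in\M_F(\mu)$, and $\psi=\psi(\mu,\lambda)$. If $\rho$ is regular, then so is $\mu_t=\mu+t(\rho-\mu)$ for small $|t|$. For such $t<0$, convexity and \eqref{eq:env} give
\[
\m_F(\rho)-\m_F(\mu)\ge\frac{\m_F(\mu_t)-\m_F(\mu)}t\ge\K\bigl(\rho-\mu,\psi(\mu_t,\lambda)\bigr).
\]
Letting $t\to0$, we find
\[
\m_F(\rho)-\K(\rho,\psi)\ge\m_F(\mu)-\K(\mu,\psi)=F(\lambda)-\inner\psi\lambda .
\]
By density this holds for every $\rho\in\Prob(X)$. Given $\xi\in\Lambda$, take $\rho=\sum_j\xi^j\delta_{x_j}$ with $x_j\in L_j(\psi)$. By \eqref{eq:compat}, the left side is then at most $F(\xi)-\inner\psi\xi$. Thus $\lambda\in S_F(\psi)$, and $\m_F(\mu)=\dv_F(\mu)$ by Lemma \ref{lem:gap}. The equality extends to all sources by continuity.
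\end{proof}

\subsection{Characterization of fees with unique minimizers}
We can now answer the question from the introduction. The last condition below makes no reference to sources.

\begin{thm}\label{thm:main}
For any fee $F$, the following are equivalent.
\begin{enumerate}[(i)]
\item Every regular source has a unique minimizer in \eqref{eq:primal}.
\item Every absolutely continuous source has a unique minimizer in \eqref{eq:primal}.
\item Strong duality $\m_F(\mu)=\dv_F(\mu)$ holds for every $\mu\in\Prob(X)$.
\item The function $\m_F$ is convex on $\Prob(X)$.
\item There is a continuous choice $\mu\mapsto\lambda(\mu)\in\M_F(\mu)$ on the set of regular sources.
\item For every $\psi\in\R^N$, the possibly empty set
\[
\{\lambda\in S_F(\psi)\mid\lambda^j=0\text{ whenever }O_j(\psi)=\emptyset\}
\]
is convex.
\end{enumerate}
When these conditions hold, $F$ and $F^{**}$ have the same minimizer for every absolutely continuous source.
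\end{thm}

\begin{proof}
Propositions \ref{prop:convex} and \ref{prop:duality} give (i)$\Rightarrow$(iv)$\Rightarrow$(iii). Lemma \ref{lem:gap}(b) gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is trivial. Lemma \ref{lem:cont} gives (i)$\Rightarrow$(v).

Assume (v). Let $\mu$ be regular and $\xi\in\M_F(\mu)$, and put $\psi=\psi(\mu,\lambda(\mu))$ and $\hat\psi=\psi(\mu,\xi)$. For regular $\rho$ and $\mu_t=\mu+t(\rho-\mu)$ with $|t|$ small, two applications of \eqref{eq:env} give
\[
t\,\K\bigl(\rho-\mu,\psi(\mu,\lambda(\mu_t))\bigr)\le\m_F(\mu_t)-\m_F(\mu)\le t\,\K\bigl(\rho-\mu,\psi(\mu_t,\xi)\bigr).
\]
Dividing by $t$ and letting $t\to0$ from both sides, we get $\K(\rho-\mu,\psi)=\K(\rho-\mu,\hat\psi)$. Letting $\rho$ tend to Dirac masses shows that $\psi^{c^*}-\hat\psi^{c^*}$ is constant. Since $\psi,\hat\psi\in\Psi_0$, taking $c$-transforms gives $\psi=\hat\psi$. Hence $\xi^j=\mu(O_j(\psi))=\lambda(\mu)^j$ for all $j$, which is (i).

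Let $\Lambda_\psi$ be the face of $\Lambda$ on which $\lambda^j=0$ whenever $O_j(\psi)=\emptyset$, so that the set in (vi) is $S_F(\psi)\cap\Lambda_\psi$. Assume (iii), and let $\lambda\in\conv(S_F(\psi)\cap\Lambda_\psi)$. There is an absolutely continuous $\mu$ with $\mu(O_j(\psi))=\lambda^j$ for all $j$. By Lemma \ref{lem:gap}(a), $\psi$ is a dual maximizer for $\mu$, and by Lemma \ref{lem:gap}(b), $\lambda\in S_F(\psi)$. This proves (vi).

Conversely, assume (vi). Let $\mu$ be regular, let $\psi$ be a dual maximizer, and let $\lambda^j=\mu(O_j(\psi))$. Because $\Lambda_\psi$ is a face of $\Lambda$,
\[
\lambda\in\Lambda_\psi\cap\conv S_F(\psi)=\conv(S_F(\psi)\cap\Lambda_\psi)\subset S_F(\psi).
\]
So $\m_F(\mu)=\dv_F(\mu)$, and (iii) follows by density.

Finally, every convex fee satisfies (vi). The fees $F$ and $F^{**}$ have the same dual problem, so the last assertion follows from Lemma \ref{lem:gap}(b).
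\end{proof}

\begin{rmk}\label{rmk:relax}
For every fee we have $\dv_F=\dv_{F^{**}}=\m_{F^{**}}$, in agreement with \cite[Theorem 3.3]{BK19}. Also, $F=F^{**}$ on each set $S_F(\psi)$. So if a single absolutely continuous source has a minimizer $\lambda$ with $F(\lambda)>F^{**}(\lambda)$, then some source with a smooth positive density has two minimizers. This holds however small the concavity of $F$ may be.
\end{rmk}

\section{Stability of the characterization}\label{sec:stability}
In this section we allow minimizers to be nonunique and measure the failure of uniqueness by
\[
\eps_F:=\sup\{\|\lambda-\xi\|_\infty\mid\mu\text{ regular},\ \lambda,\xi\in\M_F(\mu)\}.
\]
This is the largest amount by which two optimal solutions can disagree on the load of one warehouse. The size of the cost is measured by
\[
\omega:=\max_{i,j}\Bigl(\max_X(c_i-c_j)-\min_X(c_i-c_j)\Bigr).
\]
When $\eps_F>0$, a minimizer can drift far through many small jumps, and the continuation argument of Proposition \ref{prop:sun} breaks down. We replace it by a fixed point argument, which requires $\Psi$ to be convex.

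\begin{rmk}\label{rmk:nncc}
Suppose that for all $j$, all $x_0,x_1\in X$, and all $t\in[0,1]$, there is $x_t\in X$ with
\[
(c_j-c_k)(x_t)\le(1-t)(c_j-c_k)(x_0)+t(c_j-c_k)(x_1)\quad\text{for all }k.
\]
Then $\Psi$ is convex, since $x_0\in L_j(\psi_0)$ and $x_1\in L_j(\psi_1)$ imply $x_t\in L_j((1-t)\psi_0+t\psi_1)$. This is how nonnegative cross-curvature is used in \cite{FKM11}. For the quadratic cost on a convex set $X$ we can take $x_t=(1-t)x_0+tx_1$, and in this case $\omega\le\operatorname{diam}X\cdot\operatorname{diam}Y$.
\end{rmk}

\subsection{The envelope of a fee}
We first lower the fee in a way that no source can detect.

\begin{defin}
For $v\in\one^\perp$ let $\sigma(v):=\max_{\psi\in\Psi_0}\inner\psi v$. The \emph{envelope} of $F$ is
\[
\tilde F(\lambda):=\min_{\xi\in\Lambda}\bigl(F(\xi)+\sigma(\lambda-\xi)\bigr)\quad\text{for }\lambda\in\Lambda,
\]
extended by $+\infty$ outside $\Lambda$.
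\end{defin}

\begin{lem}\label{lem:envelope}
The envelope is finite on $\Lambda$, $\tilde F\le F$, and $\m_{\tilde F}\equiv\m_F$. For every $\psi\in\Psi_0$, the function $\tilde F-\inner\psi\cdot$ is $\frac\omega2$-Lipschitz on $\Lambda$ for the norm $\|\cdot\|_1$.
\end{lem}

\begin{proof}
The first two claims are clear. By \eqref{eq:kant}, $\C(\mu,\xi)\le\C(\mu,\lambda)+\sigma(\lambda-\xi)$. Hence $\C(\mu,\lambda)+\tilde F(\lambda)\ge\m_F(\mu)$, which gives the third.

Subadditivity of $\sigma$ gives $\tilde F(\lambda)-\tilde F(\xi)\le\sigma(\lambda-\xi)$. By \eqref{eq:range}, if $\psi,\hat\psi\in\Psi_0$ then the components of $\hat\psi-\psi$ lie in an interval of length $\omega$. So $\sigma(v)\le\inner\psi v+\frac\omega2\|v\|_1$ for $v\in\one^\perp$, and the last claim follows.
\end{proof}

\subsection{Local supporting functions}
For $r>0$ with $N(N-1)r<1$, write
\[
B_r:=\{v\in\one^\perp\mid\|v\|_\infty\le r\},\qquad\Lambda_r:=\{\lambda\in\Lambda\mid\lambda^j\ge(N-1)r\text{ for all }j\}.
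\]
Note that $\Lambda_r+B_r\subset\Lambda$. The next lemma provides sources whose transport cost is affine on all of $\lambda+B_r$, with a prescribed slope.

\begin{lem}\label{lem:flat}
Fix $\lambda\in\Lambda_r$. For $\psi\in\Psi_0$, let $\mathcal A(\psi)$ be the set of sources that are compatible with $(\psi,\lambda+v)$ for every $v\in B_r$. Then $\mathcal A$ has nonempty convex values and closed graph.
\end{lem}

\begin{proof}
Convexity is immediate from the definition of compatibility, and the graph is closed by \eqref{eq:compat}.

The nonempty closed sets $L_i(\psi)$ cover the connected set $X$, so their intersection graph has a spanning tree $T$. Choose $x_i\in L_i(\psi)$ for each $i$, and $x_{ij}=x_{ji}\in L_i(\psi)\cap L_j(\psi)$ for each edge $\{i,j\}$ of $T$. We claim that $\mathcal A(\psi)$ contains
\[
\mu=Nr\sum_{\{i,j\}\in T}\delta_{x_{ij}}+\sum_i\bigl(\lambda^i-(N-1)r\bigr)\delta_{x_i}.
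\]
Let $v\in B_r$. For an edge $\{i,j\}$, let $T_{ij}$ be the set of vertices that remain connected to $j$ when this edge is deleted, and put $a_{ij}=\sum_{k\in T_{ij}}(r-v^k)\ge0$. Then
\[
a_{ij}+a_{ji}=Nr,\qquad\sum_{j:\,\{i,j\}\in T}a_{ij}=\sum_{k\ne i}(r-v^k)=(N-1)r+v^i.
\]
Hence the measures $\mu_i=\sum_ja_{ij}\delta_{x_{ij}}+(\lambda^i-(N-1)r)\delta_{x_i}$ add up to $\mu$. Each $\mu_i$ is concentrated on $L_i(\psi)$ and has mass $\lambda^i+v^i$.
\end{proof}

\begin{prop}\label{prop:fixed}
Suppose $\Psi$ is convex, $r>\eps_F$, and $\lambda\in\Lambda_r$. Then there is an affine function $\ell_\lambda$ with gradient in $\Psi_0$ such that
\begin{enumerate}[(a)]
\item $\ell_\lambda\le\tilde F$ on $\lambda+B_r$;
\item $\lambda$ is a convex combination of points $\zeta_1,\dots,\zeta_N\in\Lambda$ with $\|\zeta_k-\lambda\|_\infty\le\eps_F$ and $\tilde F(\zeta_k)=\ell_\lambda(\zeta_k)$.
\end{enumerate}
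\end{prop}

\begin{proof}
We use the Kakutani--Fan--Glicksberg theorem \cite{Gli52}: a set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point, provided it has nonempty convex values and closed graph. For $\eta>0$, consider on $\Psi_0\times\Prob(X)\times\Lambda$ the map
\[
(\psi,\mu,\bar\lambda)\mapsto\Bigl(\operatorname*{argmax}_{\Psi_0}\inner\cdot{\lambda-\bar\lambda}\Bigr)\times\mathcal A(\psi)\times\conv\M_F(R_\eta\mu).
\]
It satisfies the hypotheses by convexity of $\Psi_0$, Lemmas \ref{lem:cont} and \ref{lem:flat}, and Carath\'eodory's theorem. At a fixed point, $\bar\lambda$ is a convex combination of $N$ minimizers for the regular source $R_\eta\mu$. These lie within $\eps_F$ of one another in $\|\cdot\|_\infty$.

Let $\eta\to0$ along a sequence for which the fixed points, the $N$ minimizers, and their weights all converge. By Remark \ref{rmk:smooth} and closedness of the graphs, we obtain $\psi\in\Psi_0$, $\mu\in\mathcal A(\psi)$, vectors $\lambda_1,\dots,\lambda_N\in\M_F(\mu)$, and a convex combination $\bar\lambda$ of these vectors, such that
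\[
\|\lambda_k-\bar\lambda\|_\infty\le\eps_F,\qquad\sigma(\lambda-\bar\lambda)=\inner\psi{\lambda-\bar\lambda}.
\]
Define $\ell_\lambda(\xi):=\m_F(\mu)-\K(\mu,\psi)+\inner\psi\xi$. For $\xi\in\lambda+B_r$, Lemma \ref{lem:envelope} and $\mu\in\mathcal A(\psi)$ give
\[
\tilde F(\xi)\ge\m_F(\mu)-\C(\mu,\xi)=\ell_\lambda(\xi),
\]
which is (a).

By \eqref{eq:kant} we have $F(\lambda_k)=\m_F(\mu)-\C(\mu,\lambda_k)\le\ell_\lambda(\lambda_k)$. Put $\zeta_k:=\lambda+\lambda_k-\bar\lambda$. These points lie in $\lambda+B_r$, they are within $\eps_F$ of $\lambda$, and $\lambda$ is in their convex hull. Moreover
\[
\tilde F(\zeta_k)\le F(\lambda_k)+\sigma(\lambda-\bar\lambda)\le\ell_\lambda(\lambda_k)+\inner\psi{\lambda-\bar\lambda}=\ell_\lambda(\zeta_k).
\]
Together with (a), this proves (b).
\end{proof}

\subsection{A sharp bound}
The functions $\ell_\lambda$ fit together exactly, so no error accumulates in passing from local to global convexity.

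\begin{thm}\label{thm:stable}
Suppose $\Psi$ is convex, as it is for the quadratic cost on a convex set $X$. Then for every fee $F$,
\begin{equation}\label{eq:stable}
\sup_{\Prob(X)}(\m_F-\dv_F)\ \le\ \sup_\Lambda(\tilde F-\tilde F^{**})\ \le\ 2N^2\omega\,\eps_F .
\end{equation}
Moreover, the conditions of Theorem \ref{thm:main} hold if and only if $\tilde F$ is convex.
\end{thm}

\begin{proof}
Let $\delta$ be the middle term in \eqref{eq:stable}. Then $\tilde F\le\tilde F^{**}+\delta\le F^{**}+\delta$. By Lemma \ref{lem:envelope} and Remark \ref{rmk:relax}, $\m_F=\m_{\tilde F}\le\m_{F^{**}}+\delta=\dv_F+\delta$. This is the first inequality.

For the second, it suffices to show $\delta\le2N^2\omega r$ for every $r>\eps_F$. Put $\tau=N(N-1)r$. By Lemma \ref{lem:envelope}, $\tilde F$ differs from a linear function by a function of oscillation at most $\omega$ on $\Lambda$, so $\delta\le\omega$. We may therefore assume $\tau<1$.

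For each $\lambda\in\Lambda_r$ choose $\ell_\lambda$ as in Proposition \ref{prop:fixed}, and set $G(\lambda):=\ell_\lambda(\lambda)\le\tilde F(\lambda)$. Let $\lambda,\xi\in\Lambda_r$ with $\|\xi-\lambda\|_\infty\le r-\eps_F$, and write $\xi=\sum_kw_k\zeta_k$ using property (b) at $\xi$. All the $\zeta_k$ lie in $\lambda+B_r$, so property (a) at $\lambda$ gives
\[
G(\xi)=\sum_kw_k\tilde F(\zeta_k)\ge\sum_kw_k\ell_\lambda(\zeta_k)=\ell_\lambda(\xi).
\]
The same holds with $\lambda$ and $\xi$ exchanged, and the gradients of the $\ell_\lambda$ are bounded, so $G$ is continuous. By Lemma \ref{lem:support} applied on segments, $G$ is convex on $\Lambda_r$. A local supporting function of a convex function is a global one, hence
\begin{equation}\label{eq:global}
\ell_\lambda\le G\le\tilde F\quad\text{on }\Lambda_r,\text{ for every }\lambda\in\Lambda_r.
\end{equation}

The map $P\xi:=(1-\tau)\xi+\frac\tau N\one$ sends $\Lambda$ into $\Lambda_r$, and $\|P\xi-\xi\|_1\le2\tau$. Fix $\lambda\in\Lambda$ and let $u=\tilde F-\ell_{P\lambda}$, which is $\frac\omega2$-Lipschitz by Lemma \ref{lem:envelope}. By \eqref{eq:global}, $u\ge0$ on $\Lambda_r$, so $u\ge-\omega\tau$ on $\Lambda$. Thus $\tilde F^{**}\ge\ell_{P\lambda}-\omega\tau$. By property (b), $u$ vanishes at a point within $\ell^1$ distance $Nr$ of $P\lambda$, so $u(\lambda)\le\frac\omega2(2\tau+Nr)$. Altogether,
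\[
\tilde F(\lambda)-\tilde F^{**}(\lambda)\le u(\lambda)+\omega\tau\le2\omega\tau+\tfrac12N\omega r\le2N^2\omega r.
\]
This proves \eqref{eq:stable}.

If condition (i) of Theorem \ref{thm:main} holds, then $\eps_F=0$, and $\tilde F$ is convex by \eqref{eq:stable}. Conversely, if $\tilde F$ is convex then so is $\m_F=\m_{\tilde F}=\dv_{\tilde F}$, which is condition (iv).
\end{proof}

We do not know whether the bound on $\m_F-\dv_F$ in \eqref{eq:stable} holds when $\Psi$ is not convex and $\eps_F>0$. Its dependence on $N$ and $\eps_F$ cannot be improved, even in dimension one.

\begin{prop}\label{prop:sharp}
Let $X=[0,1]$ and $Y=\{0,h,2h,\dots,1\}$, where $h=1/(N-1)$. Let $c$ be the quadratic cost, so that $\omega=1$. For every $t\in(0,1]$ there is a fee $F$ with
\[
\eps_F\le\frac{144\,t}{N^2}\qquad\text{and}\qquad\sup_{\Prob(X)}(\m_F-\dv_F)\ge\frac t{32}.
\]
\end{prop}

\begin{proof}
Let $p=\lceil N/12\rceil$ and $w=2(p-1)h\le\frac16$. Let $Z=h(U+U')$, where $U$ and $U'$ are independent and uniform on $\{0,\dots,p-1\}$. For $a\in\{0,h,\dots,1-w\}$, define a probability measure on $Y$ by
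\[
\theta_a:=(1-t)\delta_0+t\operatorname{Law}(Z+a).
\]
Let $F$ be $0$ at the weight vectors of the $\theta_a$ and $+\infty$ elsewhere.

The quantile function of $\theta_a$ is $Q_a=Q_0+a1_{(1-t,1)}$, where $0\le Q_0\le w$. If a source has quantile function $Q$, its cost of transport to $\theta_a$ is $\frac12\int_0^1(Q-Q_a)^2$. This is a strictly convex quadratic function of $a$, so two distinct minimizers must correspond to consecutive values of $a$. The probabilities that $U+U'$ assigns to two consecutive integers differ by at most $p^{-2}$. Hence $\eps_F\le t/p^2\le144t/N^2$.

Now take $\mu=\frac12(\theta_0+\theta_{1-w})$. Since $\dv_F$ is convex and $\dv_F(\theta_a)\le\m_F(\theta_a)=0$, we have $\dv_F(\mu)\le0$. The quantile function $Q$ of $\mu$ is at most $w$ on $(0,1-\frac t2)$ and at least $1-w$ on $(1-\frac t2,1)$. For any $a$ and $s\in(1-t,1-\frac t2)$, the function $D=Q-Q_a$ therefore satisfies
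\[
D(s+\tfrac t2)-D(s)\ge1-3w\ge\tfrac12,
\]
so $D(s)^2+D(s+\frac t2)^2\ge\frac18$. Integrating in $s$ gives $\m_F(\mu)\ge\frac12\cdot\frac t2\cdot\frac18=\frac t{32}$.
\end{proof}

\section{The quadratic cost}\label{sec:quadratic}
In this section $c$ is the quadratic cost and $q^j:=\frac12|y_j|^2$.

\subsection{Sources on the whole space}
When sources may be placed anywhere in $\R^n$, the envelope can be written in terms of the convex order.

\begin{defin}
We write $\nu_\lambda\preceq\nu_\xi$ if $\int f\,d\nu_\lambda\le\int f\,d\nu_\xi$ for every convex $f:\R^n\to\R$. For a fee $F$ and $\lambda\in\Lambda$, put
\[
\hat F(\lambda):=\min\{F(\xi)+\inner q{\xi-\lambda}\mid\xi\in\Lambda,\ \nu_\lambda\preceq\nu_\xi\}\in\R\cup\{+\infty\}.
\]
The set $Y$ is in \emph{convex position} if each $y_j$ is a vertex of $\conv Y$.
\end{defin}

\begin{thm}\label{thm:quadratic}
A fee $F$ has a unique minimizer for every compactly supported, absolutely continuous source on $\R^n$ if and only if $\hat F$ is convex. If $Y$ is in convex position, these are exactly the convex fees. Otherwise they include nonconvex fees.
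\end{thm}

\begin{proof}
Let $\Psi_R$, $\sigma_R$, and $\tilde F_R$ be the objects defined above when $X$ is the closed ball of radius $R$ about the origin. With $u=\psi+q$, a point $x$ of this ball lies in $L_j(\psi)$ exactly when
\[
u^k\ge u^j+\inner x{y_k-y_j}\quad\text{for all }k.
\]
Hence $\psi\in\bigcup_R\Psi_R$ if and only if $u$ is the restriction to $Y$ of a convex function on $\R^n$. Indeed, points $x_j\in L_j(\psi)$ give the extension $\max_j(u^j+\inner{x_j}{\cdot-y_j})$, and conversely we may take $x_j$ to be a subgradient at $y_j$. These vectors $u$ form a cone. So as $R\to\infty$, $\sigma_R(\lambda-\xi)$ increases to $\inner q{\xi-\lambda}$ if $\nu_\lambda\preceq\nu_\xi$, and to $+\infty$ otherwise. Minimization over a compact set commutes with increasing limits of lower semicontinuous functions, so $\tilde F_R$ increases to $\hat F$. In particular $\hat F$ is a fee.

If minimizers are always unique, then each $\tilde F_R$ is convex by Theorem \ref{thm:stable}, and so is $\hat F$. Conversely, suppose $\hat F$ is convex. Since $\tilde F_R\le\hat F\le F$, Lemma \ref{lem:envelope} gives $\m_F=\m_{\hat F}$ for sources in any ball. This function is convex, and uniqueness follows from Theorem \ref{thm:main}.

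If $Y$ is in convex position, then for any $u$ the displayed inequalities hold when $x$ is a large multiple of a vector exposing the vertex $y_j$. So every function on $Y$ has a convex extension. Then $\nu_\lambda\preceq\nu_\xi$ only for $\lambda=\xi$, and $\hat F=F$.

Otherwise we may assume $y_1=\sum_j\xi^jy_j$ for some $\xi\in\Lambda$ with $\xi^1=0$. The product coupling shows that $\C(\mu,\xi)\le\C(\mu,e_1)+\inner q{\xi-e_1}$ for every $\mu$. Let $F$ be finite only at $\xi$ and $e_1$, with $F(\xi)=0$ and $F(e_1)>\inner q{\xi-e_1}$. This fee is not convex, and $\xi$ is always its only minimizer.
\end{proof}

Applying the theorem to fees with values in $\{0,+\infty\}$ gives a Wasserstein form of the Bunt--Motzkin theorem. If $Y$ is in convex position, a nonempty closed set of probability measures on $Y$ contains a unique $W_2$-nearest point to every compactly supported, absolutely continuous probability measure if and only if it is convex.

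\begin{ex}
Let $Y=\{-1,0,1\}\subset\R$. For $|s|\le\frac12$, let $F$ equal $s^2/2$ at the vector $\bigl(\frac{1-s-s^2}2,\,s^2,\,\frac{1+s-s^2}2\bigr)$, and let $F=+\infty$ elsewhere. Here $\nu_\lambda\preceq\nu_\xi$ means that the two measures have the same mean and $\nu_\lambda(\{0\})\ge\nu_\xi(\{0\})$. So $\hat F$ is finite exactly on the convex set where the mean $s$ of $\nu_\lambda$ satisfies $|s|\le\frac12$ and $\nu_\lambda(\{0\})\ge s^2$, and there $\hat F(\lambda)=\frac12\nu_\lambda(\{0\})$. Thus minimizers are unique, although $F$ is finite only on an arc of a parabola.
\end{ex}

\subsection{The role of the hypotheses}
We finish with two examples in which minimizers are always unique but the minimum value is not convex in the source, so that strong duality fails.

\begin{ex}[A disconnected domain]
Let $X=[-2,-1]\cup[1,2]$, $y_1=-\frac12$, $y_2=\frac12$, and $F(s,1-s)=\frac12s(1-s)$. Put $s_0=\mu([-2,-1])$. Since $c_1(x)-c_2(x)=x$, the function $s\mapsto\C(\mu,(s,1-s))$ has slope at most $-1$ for $s<s_0$ and at least $1$ for $s>s_0$. The fee has slope at most $\frac12$ in absolute value, so $s_0$ is the only minimizer. However,
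\[
\m_F(\mu)=\int_X\min(c_1,c_2)\,d\mu+\tfrac12s_0(1-s_0)
\]
is not convex in $\mu$.
\end{ex}

\begin{ex}[A continuous target]\label{ex:continuum}
Let $X=Y=[0,1]$, and charge the fee $\frac12\Var(\nu)$ for a target measure $\nu$. If $b$ is the mean of $\nu$ and $\gamma\in\Pi(\mu,\nu)$, the total cost is
\[
\frac12\int\bigl((x-y)^2+(y-b)^2\bigr)\,d\gamma\ge\frac14\int(x-b)^2\,d\mu\ge\frac14\Var(\mu).
\]
Equality holds exactly for the map $x\mapsto\frac12(x+\bar x)$, where $\bar x$ is the mean of $\mu$. So the minimizer is unique, while the minimum value $\frac14\Var(\mu)$ is not convex in $\mu$.
\end{ex}

\begin{rmk}
The fee in Example \ref{ex:continuum} is convex along generalized geodesics. Our results show that the uniqueness this provides cannot in general be retained on a fixed grid, however the fee is discretized. Indeed, let $F_k$ be any fees on sets $Y_k\subset[0,1]$ of $N_k$ points. If their minimizers are unique for all regular sources, or even if $N_k^2\eps_{F_k}\to0$, then by Theorem \ref{thm:stable} every pointwise limit of $\m_{F_k}$ is convex. So the minimum values cannot converge to $\frac14\Var$.
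\end{rmk}

\end{document}
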